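# Weight decay closes the norm gap exactly for Jordan triple parametrizations

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobayashi, Akram and von Oswald showed that if a loss depends on two matrices through their product $AB^\top$, then gradient flow with weight decay makes the $L2$ penalty agree with the nuclear norm of the product exponentially fast, whatever the loss. We determine exactly which bilinear layers this theorem extends to. Such a layer computes $\Phi(AB^\top)$ for a linear map $\Phi$, and has an induced norm that takes the place of the nuclear norm. We prove that the theorem extends if and only if the row space of $\Phi$ is closed under $(G,G')\mapsto GG'^\top G$. Otherwise, a single least-squares loss rules out every convergence bound that is uniform over bounded initializations.

For full-rank initializations we find the optimal loss-independent rate for every $\Phi$. It is $e^{-2\kappa\lambda t}$, where $\lambda$ is the decay strength and $\kappa\in[0,1]$ is explicit. When $\kappa=0$, a periodic stream of linear losses keeps the two regularizers apart forever, from almost every initialization. Multi-head, grouped-query and rotary attention have $\kappa=1$. Every other pattern of key and query sharing has $\kappa=0$, as do two stacked three-tap convolutions.

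## 1 Introduction

Weight decay penalizes parameters, and its effect on a model depends on how those parameters are combined. In an attention layer they are combined through the products $W_K^\top W_Q$ and $PW_V$. The smallest value of $\frac12(\|A\|^2+\|B\|^2)$ compatible with a given product $AB^\top$ is its nuclear norm [Srebro et al., 2004], so minimizers are biased towards low rank.

Large models are seldom trained to a minimizer. This gives Theorem 3.4 of Kobayashi et al. [2024] its importance. Along any bounded gradient flow trajectory, the penalty approaches the nuclear norm at a rate set by $\lambda$ alone. The proof allows the loss to change with time, so it covers online training and the motion of the other layers.

Many layers multiply their parameters in other ways. Heads share keys, position encodings rotate queries, and convolutions add products along antidiagonals. Any sum of $r$ copies of a bilinear map can be written as
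$$
w=\Phi(AB^\top),\qquad A\in\mathbb R^{m\times r},\quad B\in\mathbb R^{n\times r},\tag{1}
$$
with $\Phi$ linear. For sufficient width $r$, the statement about minimizers holds for every $\Phi$, with a norm $\|w\|_\Phi$ in place of the nuclear norm. We ask when the statement about training holds too.

Our contributions are as follows.

- We show that it holds exactly when the row space of $\Phi$ is a Jordan triple system. Least-squares losses with fixed data already force this condition (Theorem 3.3).
- When a weaker closure condition also fails, we construct one online problem on which the gap stays open from almost every initialization (Theorem 3.4).
- We prove matching upper and lower bounds on the worst-case gap from a full-rank initialization, for every $\Phi$ (Theorem 3.5).
- We classify several variants of attention and convolution (Section 4).

## 2 Related Work

The regularizer induced by weight decay at a minimizer is well understood for matrix factorizations [Srebro et al., 2004, Bach et al., 2008, Wang and Jacot, 2024] and for linear networks, including convolutional ones [Dai et al., 2021, Jagadeesan et al., 2022]. The norm $\|\cdot\|_\Phi$ comes from this literature.

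Results that hold during training usually rest on a symmetry. The matrix $A^\top A-B^\top B$ is conserved by gradient flow [Arora et al., 2018, Du et al., 2018], and weight decay makes such quantities decay exponentially [Kunin et al., 2021]. Kobayashi et al. [2024] turn this into a bound of order $e^{-\lambda t}$ on the gap. Lindsey and Menon [2025] relate balancedness to minimal norm in deep linear networks, and Furman et al. [2026] do so for a class of tensor networks. These works give sufficient conditions for particular architectures.

The closest work in method is by Gunasekar et al. [2017]. They treat the loss gradient as a control and, for commuting measurements, obtain a dual certificate from the logarithm of the propagator. They also observe that oscillating controls can follow commutators. We use all three ideas. Li et al. [2022] show that commuting parametrizations give mirror flows, and derive a necessary Lie bracket condition using time-dependent losses. Jacobs et al. [2025] add weight decay to the commuting theory. Tao [2026] studies when the dynamics close in representation space. To our knowledge, neither the Jordan characterization nor the optimal rate appears in earlier work.

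Our algebraic tools are classical [Mostow, 1955, Hunt, 1956, Loos, 1977], and we include the short proofs that we need.

## 3 Theoretical results

All proofs are in Appendix A.

### 3.1 Preliminaries

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_{\rm op}$ for the Frobenius, nuclear and operator norms, and $\Pi_V$ for the orthogonal projection onto $V$. For a symmetric matrix $H$, let $E_{\ge s}(H)$ be the sum of its eigenspaces with eigenvalue at least $s$, and define $E_{>s}(H)$ likewise. We fix $\lambda>0$.

#### 3.1.1 Induced norm

Without loss of generality, $\Phi:\mathbb R^{m\times n}\to\mathbb R^k$ is onto, with $k\ge1$. Its *row space* is $\mathcal M=\operatorname{range}\Phi^*\subseteq\mathbb R^{m\times n}$. By duality for quotient norms, the *induced norm* has the two expressions
$$
\|w\|_\Phi=\min\{\|W\|_*:\Phi(W)=w\}=\max\{\langle g,w\rangle:\|\Phi^*g\|_{\rm op}\le1\}.
$$
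Put $N=m+n$ and
$$
Z=\begin{pmatrix}A\\B\end{pmatrix},\qquad 
\widehat G=\begin{pmatrix}0&G\\G^\top&0\end{pmatrix},\qquad 
\mathfrak p=\{\widehat G:G\in\mathcal M\}.
$$
Write $w(Z)=\Phi(AB^\top)$. The map $\Psi(g)=\widehat{\Phi^*g}$ is an isomorphism from $\mathbb R^k$ to $\mathfrak p$, and $\langle g,w(Z)\rangle=\frac12\operatorname{Tr}(Z^\top\Psi(g)Z)$.

The *gap* is
$$
\Gamma(Z)=\tfrac12\|Z\|^2-\|w(Z)\|_\Phi .
$$
The second expression for the norm gives $\Gamma(Z)=\gamma(ZZ^\top)$, where
$$
\gamma(X)=\min_{S\in\mathfrak p,\ \|S\|_{\rm op}\le1}\tfrac12\operatorname{Tr}\big((I-S)X\big).\tag{2}
$$
Call a subspace $V\subseteq\mathbb R^N$ *tight* if some $S\in\mathfrak p$ with $\|S\|_{\rm op}\le1$ is the identity on $V$. We call such an $S$ a *certificate* for $V$.

**Lemma 3.1.** *On positive semidefinite matrices, $\gamma$ is nonnegative, Lipschitz, positively homogeneous and nondecreasing in the semidefinite order. It vanishes at $X$ if and only if the range of $X$ is tight. If $V$ is tight, then $\Gamma(Z)\le\|(I-\Pi_V)Z\|^2$ for every $Z$.*

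#### 3.1.2 Considered losses

The two objectives
$$
\mathcal L_{L2}=L(w)+\tfrac\lambda2\|Z\|^2,\qquad \mathcal L_*=L(w)+\lambda\|w\|_\Phi
$$
differ by $\lambda\Gamma(Z)$. For a loss $L_t$ that may depend on time, gradient flow on $\mathcal L_{L2}$ is
$$
\dot Z_t=(F_t-\lambda I)Z_t,\qquad F_t=-\Psi\big(\nabla L_t(w(Z_t))\big)\in\mathfrak p.\tag{3}
$$
A *trajectory* is a solution of (3) on $[0,\infty)$ with $F_t\in\mathfrak p$ piecewise continuous. Every such $F_t$ arises from time-dependent linear losses.

A *least-squares loss* is a time-independent loss $\frac12\langle w,Qw\rangle-\langle g,w\rangle$ with $Q\succ0$, up to an additive constant.

For $r\ge\min(m,n)$, the induced norm is the only function of $w$ that the penalty could approach along all trajectories. Indeed, every $w_0$ then has a factorization with zero gap. If $\Psi(g)$ certifies its range, this factorization is stationary for the loss $\frac12\|w-w_0-\lambda g\|^2$.

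#### 3.1.3 Triple systems

The space $\mathcal M$ is a *Jordan triple system* if $GG'^\top G\in\mathcal M$ for all $G,G'\in\mathcal M$. Equivalently, $SHS\in\mathfrak p$ for all $S,H\in\mathfrak p$.

A space of square matrices is a *Lie triple system* if it is closed under $[[\cdot,\cdot],\cdot]$. A block computation shows that $[[\widehat G,\widehat{G'}],\widehat{G''}]$ is the hat of
$$
(GG'^\top-G'G^\top)G''-G''(G^\top G'-G'^\top G).\tag{4}
$$
Let $\mathfrak q$ be the smallest Lie triple system containing $\mathfrak p$. By (4), its elements also have the form $\widehat G$.

**Lemma 3.2.** *$\mathcal M$ is a Jordan triple system if and only if $\mathfrak p=\mathfrak q$ and $\mathfrak p$ is closed under $H\mapsto H^3$.*

### 3.2 Equivalence of the two regularizers

Our main result says that weak forms of the theorem of Kobayashi et al. [2024] are equivalent to a sharp form, and identifies when they hold.

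**Theorem 3.3.** *Let $r\ge\min(m,n)$. The following are equivalent.*

- *(a) $\mathcal M$ is a Jordan triple system.*
- *(b) Every trajectory satisfies $\Gamma(Z_t)\le\frac12e^{-2\lambda t}\|Z_0\|^2$.*
- *(c) For every least-squares loss, $\sup_{\|Z_0\|\le1}\Gamma(Z_t)\to0$ as $t\to\infty$.*
- *(d) $\Gamma(Z_t)\to0$ along every bounded trajectory.*

*Moreover, (a) implies (b) at every width $r\ge1$.*

The bound in (b) needs no boundedness assumption, and it is attained when $L=0$ and $B_0=0$. For the plain product, the argument of Kobayashi et al. gives (c) and (d), and the exponent $2\lambda$ can also be obtained from the inequality of Powers and Størmer [1970].

Neither (c) nor (d) asks for a rate. If (a) fails, there are therefore a least-squares loss and a constant $c>0$ such that, at arbitrarily late times, some run started in the unit ball has gap at least $c$. We prove this by examining trajectories that leave the origin. Their directions force closure under cubes, and their curvature forces the rest of the Jordan condition.

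Those runs start closer to the origin as the horizon grows. If $\mathfrak p\ne\mathfrak q$, online training fails from generic initializations as well.

**Theorem 3.4.** *Suppose that $\mathfrak p\neq\mathfrak q$ and $r\ge\min(m,n)$. There is a periodic, piecewise constant family of linear losses for which $\|Z_t\|\le2\|Z_0\|$ for all $t$ and $Z_0$, and*
$$
\liminf_{t\to\infty}\Gamma(Z_t)>0\quad\text{for almost every }Z_0 .
$$

### 3.3 Optimal rate in the gradient flow limit

We now fix the initialization and ask for the best bound that holds for all losses. Define
$$
\kappa=\inf\big\{\delta\ge0:\ E_{\ge1-\delta}(H)\text{ is not tight for some }H\in\mathfrak q,\ \|H\|_{\rm op}\le1\big\}.\tag{5}
$$
The whole space $\mathbb R^N$ is not tight, so taking $H=0$ shows that $\kappa\le1$.

**Theorem 3.5.** *Let $r\ge N$, and suppose that $Z_0Z_0^\top\succeq\alpha I$ with $\alpha>0$.*

1. *Every trajectory from $Z_0$ satisfies*
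$$
\Gamma(Z_t)\le\|Z_0\|^2\big(\|Z_t\|^2/\alpha\big)^{1-\kappa}\,e^{-2\kappa\lambda t}.
$$
2. *There are a constant $c>0$ and a family of linear losses, both independent of $Z_0$, such that $\|Z_t\|\le2\|Z_0\|$ and*
$$
\Gamma(Z_t)\ge c\,\alpha\,e^{-2\kappa\lambda t}\quad\text{for all }t\ge0 .
$$
*If $\kappa>0$, the loss does not depend on time.*
3. *The infimum in (5) is attained. We have $\kappa>0$ if and only if $\mathfrak p=\mathfrak q$, and $\kappa=1$ if and only if $\mathcal M$ is a Jordan triple system.*

When $\kappa>0$, the proof expresses it through finitely many linear programs. The next result shows that the same exponent is then attained by least squares.

**Proposition 3.6.** *Let $r\ge N$. Suppose that $H\in\mathfrak p$, $\|H\|_{\rm op}\le1$, and $E_{\ge1-\delta}(H)$ is not tight. There is a target $y$ such that, for the loss $\frac12\|w-y\|^2$ and every $Z_0$ of rank $N$,*
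$$
\liminf_{t\to\infty}\tfrac1t\log\Gamma(Z_t)\ge-2\delta\lambda .
$$

### 3.4 Case study: attention with a fixed gain

Multiply half of the coordinates of an attention head by a constant $\beta\in(0,1)$. The key-query matrix becomes
$$
w=A_1B_1^\top+\beta A_2B_2^\top\in\mathbb R^{d\times d}.
$$
Here $\mathcal M=\{\operatorname{diag}(G,\beta G):G\in\mathbb R^{d\times d}\}$, and the induced norm is still the nuclear norm of $w$.

For $d=1$, the space $\mathfrak p=\mathfrak q$ is spanned by one matrix with eigenvalues $\pm1,\pm\beta$. The only nonzero tight subspaces are its eigenspaces for $\pm1$, so $\kappa=1-\beta$. Every value in $(0,1)$ therefore occurs. The failure of (d) is visible directly. For $L(w)=-\lambda w/\beta$, any point with $A_1=B_1=0$ and $A_2=B_2$ is stationary, with gap $(1-\beta)\|A_2\|^2$.

For $d\ge2$, write $e_{ij}$ for the matrix units. The product (4) of $e_{21},e_{11},e_{12}$ is $e_{22}$. The product of the corresponding elements of $\mathcal M$ is thus $\operatorname{diag}(e_{22},\beta^3e_{22})\notin\mathcal M$. Hence $\kappa=0$ for every $\beta\in(0,1)$, whereas $\kappa=1$ at $\beta=1$. An arbitrarily small change of parametrization can preserve the induced norm and destroy the convergence theorem.

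## 4 Results for common architectures

The width assumption in Theorem 3.4 can often be reduced to a constant. Suppose that zeroing all entries outside a fixed submatrix maps $\mathcal M$ onto a subspace $\mathcal M'\subseteq\mathcal M$. Under gradients in $\mathcal M'$, the unused rows of $Z_t$ decay as $e^{-\lambda t}$. When those rows vanish, the gaps for $\mathcal M$ and $\mathcal M'$ agree by (2), because zeroing does not increase the operator norm.

Theorem 3.4 for $\mathcal M'$ thus carries over to $\mathcal M$, at the width required by $\mathcal M'$. In Section 3.4, for example, $r\ge4$ suffices for every $d\ge2$.

### 4.1 Shared keys and queries

Index the heads by the edges $(i,j)$ of a bipartite graph, and let head $(i,j)$ use $W_{K,i}^\top W_{Q,j}$. Then $r$ is the head size, and $\mathcal M$ consists of the block matrices supported on the edges.

If each connected component is complete bipartite, $\mathcal M$ is a direct sum of full matrix spaces, and $\kappa=1$. This covers multi-head, multi-query and grouped-query attention.

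Any other graph has two vertices at distance three. These give a submatrix with $\mathcal M'=\{G\in\mathbb R^{2\times2}:G_{22}=0\}$. The product computed in Section 3.4 is $e_{22}\notin\mathcal M'$. Hence $\kappa=0$, and Theorem 3.4 applies at every head size $r\ge2$.

For $\mathcal M'$ itself, least squares can also be arbitrarily slow from every full-rank initialization. Take $G=\left(\begin{smallmatrix}\varepsilon&1\\1&0\end{smallmatrix}\right)$ with $\varepsilon>0$. Its singular values satisfy $\sigma_1\ge1$ and $\sigma_1-\sigma_2=\varepsilon$. The only possible certificate for $E_{>0}(\widehat G)$ comes from the polar factor $(2G-\varepsilon I)/\sqrt{4+\varepsilon^2}$, which is not in $\mathcal M'$. Proposition 3.6 therefore applies with $\delta\le\varepsilon$.

### 4.2 Rotary attention

With rotary position encodings [Su et al., 2021], the loss is not a function of $W_K^\top W_Q$. Group the rows of $W_K$ and $W_Q$ in pairs, forming complex vectors $k_j,q_j\in\mathbb C^d$ for each frequency $j$. The loss is a function of the matrices $\bar k_jq_j^\top$.

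This is (1) with $r=1$, and $\mathcal M$ is a direct sum of copies of $\mathbb C^{d\times d}$ written as real matrices. It is closed under products and transposes, so Theorem 3.3(b) holds. The induced norm equals $\sum_j\|k_j\|\|q_j\|$, a group norm over frequencies.

### 4.3 Convolutions

Stack two linear convolutions with kernel sizes $m\le n$, one input and one output channel, $r$ hidden channels and no wrap-around. Then $\Phi$ sums antidiagonals, and $\mathcal M$ is the space of $m\times n$ Hankel matrices. It is a Jordan triple system if $m=1$ or $m=n=2$.

Otherwise, take $G=e_{11}$ and $G'=e_{12}+e_{21}$, and let $G''$ be the indicator of $i+j=5$. The product (4) has $(1,3)$ entry $1$ and $(2,2)$ entry $0$. It is not Hankel, so $\kappa=0$.

## 5 Discussion

Weight decay selects the induced norm at the minimizers of every sufficiently wide bilinear layer. It does so at a guaranteed speed, for all losses and initializations, only when the layer is a Jordan triple system. The standard forms of attention have this structure, while small modifications of them do not.

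Our lower bounds describe the worst case. The gradients in Theorem 3.4 may be large compared with $\lambda$, and we do not claim that typical data produce them. The results also concern gradient flow. They leave open the size of the gap under random minibatches or adaptive optimizers.

## References

- A. Agrachev and Y. Sachkov. *Control Theory from the Geometric Viewpoint*. Springer, 2004.
- S. Arora, N. Cohen and E. Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. ICML, 2018.
- F. Bach, J. Mairal and J. Ponce. Convex sparse matrix factorizations. arXiv:0812.1869, 2008.
- Z. Dai, M. Karzand and N. Srebro. Representation costs of linear neural networks: Analysis and design. NeurIPS, 2021.
- S. Du, W. Hu and J. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. NeurIPS, 2018.
- Z. Furman, S. Wäldchen, Y. Bei and L. Hodgkinson. Benign loss landscapes can coexist with worst-case hardness. arXiv:2609.13057, 2026.
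- S. Gunasekar, B. Woodworth, S. Bhojanapalli, B. Neyshabur and N. Srebro. Implicit regularization in matrix factorization. NeurIPS, 2017.
- G. Hunt. A theorem of Élie Cartan. *Proc. Amer. Math. Soc.* 7, 1956.
- T. Jacobs, C. Zhou and R. Burkholz. Mirror, mirror of the flow: How does regularization shape implicit bias? ICML, 2025.
- M. Jagadeesan, I. Razenshteyn and S. Gunasekar. Inductive bias of multi-channel linear convolutional networks with bounded weight norm. COLT, 2022.
- S. Kobayashi, Y. Akram and J. von Oswald. Weight decay induces low-rank attention layers. NeurIPS, 2024.
- D. Kunin, J. Sagastuy-Brena, S. Ganguli, D. Yamins and H. Tanaka. Neural mechanics: Symmetry and broken conservation laws in deep learning dynamics. ICLR, 2021.
- Z. Li, T. Wang, J. Lee and S. Arora. Implicit bias of gradient descent on reparametrized models: On equivalence to mirror descent. NeurIPS, 2022.
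- K. Lindsey and G. Menon. Regularization implies balancedness in the deep linear network. arXiv:2511.01137, 2025.
- S. Łojasiewicz. Sur les trajectoires du gradient d'une fonction analytique. *Seminari di Geometria*, Bologna, 1984.
- O. Loos. *Bounded Symmetric Domains and Jordan Pairs*. Lecture notes, Irvine, 1977.
- G. Mostow. Some new decomposition theorems for semi-simple groups. *Mem. Amer. Math. Soc.* 14, 1955.
- R. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Comm. Math. Phys.* 16, 1970.
- N. Srebro, J. Rennie and T. Jaakkola. Maximum-margin matrix factorization. NeurIPS, 2004.
- J. Su et al. RoFormer: Enhanced transformer with rotary position embedding. arXiv:2104.09864, 2021.
- S. Tao. When parameter gradient flows close in representation space. arXiv:2610.27474, 2026.
- G. Teschl. *Ordinary Differential Equations and Dynamical Systems*. AMS, 2012.
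- Z. Wang and A. Jacot. Implicit bias of SGD in $L_2$-regularized linear DNNs: One-way jumps from high to low rank. ICLR, 2024.

## A Proofs of theoretical results

Let $J=\operatorname{diag}(I_m,-I_n)$. Every $H\in\mathfrak q$ has the form $\widehat G$, so $JHJ=-H$. In particular, $J$ exchanges the eigenspaces of $H$ for opposite eigenvalues, and $\dim E_{>0}(H)=\operatorname{rank}G\le\min(m,n)$.

The *propagator* of (3) is the solution of $\dot U_t=F_tU_t$ with $U_0=I$. Thus $Z_t=e^{-\lambda t}U_tZ_0$.

We use three standard theorems.

- **Unstable manifold theorem** [Teschl, 2012]. Through a hyperbolic equilibrium of a smooth vector field there passes a $C^1$ manifold, tangent to the unstable subspace, whose points tend to the equilibrium as $t\to-\infty$.
- **Chow–Rashevskii theorem** [Agrachev and Sachkov, 2004]. Suppose that a family of smooth vector fields on a connected manifold, together with its iterated brackets, spans every tangent space. Then any two points are joined by a finite concatenation of integral curves, each followed forwards or backwards.
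- **Łojasiewicz's theorem** [Łojasiewicz, 1984]. A bounded gradient flow trajectory of a real analytic function converges to a critical point.

### A.1 Proofs of Lemmas 3.1 and 3.2

*Proof of Lemma 3.1.* By (2), $\gamma$ is the minimum of a compact family of linear functions, and each matrix $I-S$ is positive semidefinite. This gives the first four properties. For $X\succeq0$, the trace of $(I-S)X$ vanishes exactly when $(I-S)X=0$, that is, when $S$ certifies the range of $X$. Finally, a certificate for $V$ satisfies $I-S\preceq2(I-\Pi_V)$. ∎

*Proof of Lemma 3.2.* The Jordan condition gives closure under cubes. By polarization it also gives closure under $SHD+DHS$. Closure under double brackets follows from
$$
[[S,H],D]=(SHD+DHS)-(HSD+DSH).
$$
Conversely, if $\mathfrak p$ is closed under cubes, differentiating $(S+sH)^3$ at $s=0$ gives
$$
C_S(H):=S^2H+SHS+HS^2\in\mathfrak p\qquad(S,H\in\mathfrak p).\tag{6}
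$$
If also $\mathfrak p=\mathfrak q$, then $3SHS=C_S(H)-[S,[S,H]]\in\mathfrak p$. ∎

### A.2 Auxiliary lemmas

The first lemma goes back to Mostow [1955].

**Lemma A.1.** *For every trajectory, $U_tU_t^\top=e^{2H_t}$ with $H_t\in\mathfrak q$.*

*Proof.* The matrix $P=UU^\top$ is positive definite and satisfies $\dot P=FP+PF$. Put $H=\frac12\log P$, and use an eigenbasis of $H$ with eigenvalues $h_i$. The formula for the derivative of the exponential gives
$$
\dot H_{ij}=(h_i-h_j)\coth(h_i-h_j)\,F_{ij},
$$
where $x\coth x=1$ at $x=0$. This is a differential equation for $H$, and its right-hand side is smooth in $H$ because the logarithm is smooth on positive definite matrices.

The function $x\coth x$ is even. For fixed $H$, the right-hand side is therefore a polynomial in the operator $[H,[H,\cdot]]$ applied to $F$. It belongs to $\mathfrak q$ whenever $H$ does. Since $H_0=0$, uniqueness of solutions gives $H_t\in\mathfrak q$. ∎

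For the next lemma, suppose that $\mathfrak p=\mathfrak q$, and let $\mathfrak a$ be a maximal commuting subspace of $\mathfrak p$. Decompose $\mathbb R^N=\bigoplus_{\mu\in\Lambda}V_\mu$ into joint eigenspaces, so that $H\in\mathfrak a$ acts on $V_\mu$ as $\mu(H)$. The finite set $\Lambda$ spans $\mathfrak a^*$ and satisfies $\Lambda=-\Lambda$. For $\Omega\subseteq\Lambda$, put $V_\Omega=\bigoplus_{\mu\in\Omega}V_\mu$.

Let $\mathcal K$ be the compact group of orthogonal matrices $O$ with $O\mathfrak pO^\top=\mathfrak p$. Its elements preserve tightness.

**Lemma A.2.** *Suppose that $\mathfrak p=\mathfrak q$.*

1. *Every element of $\mathfrak p$ is conjugate under $\mathcal K$ to an element of $\mathfrak a$.*
2. *If $V_\Omega$ is tight, it has a certificate in $\mathfrak a$.*

*Proof.* Choose $D\in\mathfrak a$ for which the numbers $\mu(D)$ are distinct. An element of $\mathfrak p$ that commutes with $D$ preserves every $V_\mu$. It therefore commutes with $\mathfrak a$, and lies in $\mathfrak a$ by maximality.

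For part 1 we use the argument of Hunt [1956]. Let $H$ maximize $\operatorname{Tr}(HD)$ on a given $\mathcal K$-orbit in $\mathfrak p$. The matrix $Y=[D,H]$ is skew-symmetric and $[Y,\mathfrak p]\subseteq\mathfrak p$, so $e^{sY}\in\mathcal K$. Differentiating at the maximum gives $0=\operatorname{Tr}([Y,H]D)=\|Y\|^2$. Hence $H\in\mathfrak a$.

For part 2, the operator $[D,[D,\cdot]]$ preserves $\mathfrak p$ and multiplies the $(\mu,\nu)$ block by $(\mu(D)-\nu(D))^2$. The map $S\mapsto\sum_\mu\Pi_{V_\mu}S\Pi_{V_\mu}$ is a polynomial in this operator, so it also preserves $\mathfrak p$. Its values commute with $D$, and thus lie in $\mathfrak a$. It does not increase the operator norm, and it preserves the property of being the identity on $V_\Omega$. ∎

We now return to a general $\mathfrak p$. Let $\rho$ be the largest rank of a matrix in $\mathcal M$. The elements of $\mathfrak p$ of maximal rank $2\rho$ are dense, since the others lie in the zero set of a nonzero polynomial.

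**Lemma A.3.**

1. *If $V$ is tight and $\dim V=\rho$, then $\Pi_V-J\Pi_VJ\in\mathfrak p$.*
2. *Suppose that $E_{>0}(H)$ is tight for every $H\in\mathfrak p$ of maximal rank. Then every such $H$ can be written as $\sum_i\sigma_iS_i$, where $\sigma_i>0$, $S_i\in\mathfrak p$, $S_i^3=S_i$, and $S_iS_j=0$ for $i\ne j$. Moreover, $\mathfrak p$ is closed under cubes.*

*Proof.* A certificate for $V$ is $I$ on $V$ and $-I$ on $JV$. It is symmetric and has rank at most $2\rho$, so it equals $\Pi_V-J\Pi_VJ$. This proves part 1.

Under the hypothesis of part 2, it follows that $\operatorname{sign}(H)\in\mathfrak p$ for every $H\in\mathfrak p$ of maximal rank, with $\operatorname{sign}(0)=0$. Let $\sigma_i$ be the distinct positive eigenvalues of $H$. Let $S_i$ be the eigenprojection for $\sigma_i$ minus the eigenprojection for $-\sigma_i$.

If $s$ is not one of the $\sigma_i$, then
$$
H-s\operatorname{sign}(H)=\sum_i(\sigma_i-s)S_i
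$$
is again an element of $\mathfrak p$ of maximal rank. Its sign, $\sum_i\operatorname{sign}(\sigma_i-s)S_i$, is therefore in $\mathfrak p$. Comparing values of $s$ on the two sides of $\sigma_i$ gives $S_i\in\mathfrak p$. Thus $H^3=\sum_i\sigma_i^3S_i\in\mathfrak p$, and density extends this to all of $\mathfrak p$. ∎

### A.3 Proof of Theorem 3.3

#### A.3.1 The upper bound: (a) implies (b), (c) and (d)

Let $r$ be arbitrary. By Lemmas 3.2 and A.1, $H_t\in\mathfrak p$. All odd powers of $H_t$ lie in $\mathfrak p$, by induction from $H^{2j+1}=HH^{2j-1}H$. On the finite spectrum of $H_t$, the function $\tanh(2x)$ agrees with an odd polynomial. Hence $S=\tanh(2H_t)$ is admissible in (2).

Since $1-\tanh x=e^{-x}/\cosh x\le e^{-x}$, we have $I-S\preceq(U_tU_t^\top)^{-1}$. Therefore
$$
\Gamma(Z_t)\le\tfrac12\operatorname{Tr}\big(Z_t^\top(U_tU_t^\top)^{-1}Z_t\big)=\tfrac12e^{-2\lambda t}\|Z_0\|^2 .
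$$
This is (b), which implies (c) and (d).

#### A.3.2 The least-squares lower bound: (c) implies (a)

For a least-squares loss, the flow is
$$
\dot Z=\big(\Psi(g)-\Psi(Qw(Z))-\lambda I\big)Z.\tag{7}
$$
Suppose that a solution tends to $0$ as $t\to-\infty$. Each of its points is then reached from the unit ball after an arbitrarily long time. By (c), **every such solution has zero gap**.

*Step 1: closure under cubes.* Let $H\in\mathfrak p$ have maximal rank, and rescale it so that its positive eigenvalues exceed $\lambda$. Take $\Psi(g)=H$ and $Q=I$ in (7). The origin is a hyperbolic equilibrium, and its unstable subspace consists of the matrices with range in $E_{>0}(H)$.

As $r\ge\rho$, we can choose $Z$ with range equal to $E_{>0}(H)$. The unstable manifold contains points $\eta Z+o(\eta)$ as $\eta\to0$, and these have zero gap. Homogeneity and continuity give $\Gamma(Z)=0$. Thus $E_{>0}(H)$ is tight. Lemma A.3(2) now applies, and in particular (6) holds.

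*Step 2: if $S\in\mathfrak p$ has maximal rank and $S^3=S$, then $SHS\in\mathfrak p$ for all $H\in\mathfrak p$.* Let $P_+,P_-,P_0$ be the eigenprojections of $S$ for $1,-1,0$. Define
$$
H_a=P_+HP_++P_-HP_-,\qquad H_b=P_+HP_-+P_-HP_+,\qquad H_c=P_0HS^2+S^2HP_0 .
$$
We work at width $\rho$, since appending zero columns changes neither the flow nor the gap. Let the columns of $Z\in\mathbb R^{N\times\rho}$ be an orthonormal basis of the range of $P_+$.

Assume first that $\operatorname{Tr}(HP_+)>0$. Put $h=\Psi^{-1}(H)$ and $v=w(Z)$, so that $\langle h,v\rangle>0$. The matrix
$$
Q=\frac{hh^\top}{\langle h,v\rangle}+I-\frac{vv^\top}{\|v\|^2}
$$
is positive definite and satisfies $Qv=h$. Use this $Q$ in (7), with $\Psi(g)=2\lambda S$.

Consider the integral equation
$$
Y_t=Z-\int_{-\infty}^t e^{2\lambda(t-u)(S-I)}\,e^{2\lambda u}\,\Psi(Qw(Y_u))\,Y_u\,du .
$$
The matrix exponential has operator norm at most one. The map $Y\mapsto\Psi(Qw(Y))Y$ is bounded and Lipschitz on $\|Y-Z\|\le1$. For sufficiently negative $t_0$, the right-hand side is therefore a contraction on the continuous functions from $(-\infty,t_0]$ to this ball. Let $Y_t$ be its fixed point.

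Differentiating, and using $(S-I)Z=0$, shows that $e^{\lambda t}Y_t$ solves (7). This solution tends to $0$ as $t\to-\infty$, so the range of $Y_t$ is tight.

Put $\eta=e^{2\lambda t}/(2\lambda)$. The integral equation gives $Y_t=Z+O(\eta)$. Substituting this back gives
$$
Y_t=Z-\eta\,(2I-S)^{-1}HZ+O(\eta^2).
$$
For small $\eta$, the matrix $Y_t$ has rank $\rho$. The projection onto its range is
$$
\Pi_t=P_+-\eta(R+R^\top)+O(\eta^2),
$$
where
$$
R=(I-P_+)(2I-S)^{-1}HP_+=\tfrac12P_0HP_++\tfrac13P_-HP_+ .
$$
We have $JP_\pm J=P_\mp$, $JP_0J=P_0$ and $JHJ=-H$. Hence
$$
\Pi_t-J\Pi_tJ=S-\eta\big(\tfrac23H_b+\tfrac12H_c\big)+O(\eta^2).
$$
The left-hand side lies in $\mathfrak p$ by Lemma A.3(1). Subtracting $S$, dividing by $\eta$ and letting $\eta\to0$ gives
$$
\tfrac23H_b+\tfrac12H_c\in\mathfrak p.\tag{8}
$$
We have proved (8) on an open half-space of $\mathfrak p$, which is nonempty because it contains $S$. By linearity, (8) holds for every $H\in\mathfrak p$.

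Next, (6) shows that $\mathfrak p$ contains
$$
C_S(H)=3H_a+H_b+H_c,\qquad C_S(C_S(H))=9H_a+H_b+H_c .
$$
It therefore contains $H_a$ and $H_b+H_c$. Together with (8), this gives $H_b\in\mathfrak p$. Thus $SHS=H_a-H_b\in\mathfrak p$.

*Step 3: the Jordan condition.* Let $H\in\mathfrak p$. Let $D\in\mathfrak p$ have maximal rank, and write $D=\sum_i\sigma_iS_i$ as in Lemma A.3. Step 2 applies to $S=\sum_i\epsilon_iS_i$ for every choice of signs $\epsilon_i=\pm1$. Averaging $SHS$ and $\epsilon_i\epsilon_jSHS$ over the signs gives
$$
Y:=\sum_iS_iHS_i\in\mathfrak p,\qquad S_iHS_j+S_jHS_i\in\mathfrak p\quad(i\ne j).
$$
By (6), $\mathfrak p$ also contains
$$
C_{S_i}(Y)=2S_iHS_i+S_i^2HS_i^2,\qquad C_{S_i}(C_{S_i}(Y))=5S_iHS_i+4S_i^2HS_i^2 .
$$
Hence each $S_iHS_i$ is in $\mathfrak p$, and so is $DHD=\sum_{i,j}\sigma_i\sigma_jS_iHS_j$. Density extends this to all $D\in\mathfrak p$, proving (a).

#### A.3.3 Stationary points with positive gap: (d) implies (a)

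Theorem 3.4, proved independently below, shows that (d) forces $\mathfrak p=\mathfrak q$. We use the notation of Lemma A.2.

Among the bases of $\mathfrak a^*$ contained in $\Lambda$, choose $\mu_1,\dots,\mu_p$ with the smallest absolute determinant. If $\nu=\sum_ic_i\mu_i\in\Lambda$, then replacing $\mu_i$ by $\nu$ multiplies the determinant by $c_i$. Hence each $c_i$ is zero or has absolute value at least one.

Suppose that some nonzero $\nu\in\Lambda$ is not of the form $\pm\mu_i$. After changing signs of the $\mu_i$, we have $c_i\ge0$ and $\sum_ic_i>1$. Let $H$ be the unique element of $\mathfrak a$ with $\mu_i(H)=1$ for all $i$. Then $\|H\|_{\rm op}\ge\nu(H)>1$. By Lemma A.2(2), the space $V=\bigoplus_iV_{\mu_i}$ is not tight.

Since $H$ is the identity on $V$, we have $\dim V\le\min(m,n)\le r$. Any $Z$ with range $V$ is stationary for $F_t=\lambda H$ and has positive gap. This contradicts (d).

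Thus $\Lambda\subseteq\{0,\pm\mu_1,\dots,\pm\mu_p\}$. For $H\in\mathfrak a$, the matrix $H^3$ is then the element of $\mathfrak a$ with coordinates $\mu_i(H)^3$. By Lemma A.2(1), $\mathfrak p$ is closed under cubes. Lemma 3.2 gives (a). ∎

### A.4 Proof of Theorem 3.4

*A top eigenspace that is not tight.* The operator norm unit ball of $\mathfrak q$ is the convex hull of its extreme points. Since $\mathfrak p\ne\mathfrak q$, it has an extreme point $H\notin\mathfrak p$. Put $V=E_{\ge1}(H)$.

Suppose that $S\in\mathfrak p$ certifies $V$. Then $S-H$ is symmetric and vanishes on $V\oplus JV$, while $H$ has norm less than one on the orthogonal complement. Hence $\|H\pm\eta(S-H)\|_{\rm op}\le1$ for small $\eta>0$. Extremality gives $S=H$, a contradiction.

So $V$ is not tight, and $c:=\gamma(\Pi_V)/2$ is positive. By continuity, there is $\varepsilon\in(0,1)$ such that
$$
\gamma\big(e^{-2\lambda s}U\Pi_VU^\top\big)\ge c\quad\text{whenever }0\le s\le\varepsilon\text{ and }\|U-I\|_{\rm op}\le\varepsilon.\tag{9}
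$$

*The losses.* Let $\mathcal G$ be the connected Lie subgroup of $GL_N(\mathbb R)$ whose Lie algebra is generated by $\mathfrak p$. This Lie algebra contains $\mathfrak q$. Choose a connected open neighbourhood $\mathcal O$ of $I$ in $\mathcal G$ on which $\|U-I\|_{\rm op}\le\varepsilon$. Choose $\tau\in(0,\varepsilon)$ with $e^{\lambda\tau H}\in\mathcal O$.

The vector fields $U\mapsto FU$, for $F\in\mathfrak p$, satisfy the hypothesis of the Chow–Rashevskii theorem on $\mathcal O$. Since $\mathfrak p$ is a linear space, we may reverse and rescale time along their integral curves. We obtain a piecewise constant $F:[0,\tau)\to\mathfrak p$ whose propagator stays in $\mathcal O$ and satisfies $U_\tau=e^{\lambda\tau H}$. Extend $F$ periodically.

*The trajectories.* For $t=j\tau+s$ with $0\le s<\tau$, we have
$$
Z_t=e^{-\lambda s}U_s\,e^{j\lambda\tau(H-I)}Z_0.\tag{10}
$$
Since $H\preceq I$, this gives $\|Z_t\|\le2\|Z_0\|$. Also, $e^{j\lambda\tau(H-I)}\to\Pi_V$ as $j\to\infty$.

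Because $r\ge\dim V$, the matrix $\Pi_VZ_0$ has range $V$ for almost every $Z_0$. For such $Z_0$ we have $\Pi_VZ_0Z_0^\top\Pi_V\succeq\alpha'\Pi_V$ with $\alpha'>0$. Lemma 3.1 and (9) give $\liminf_t\Gamma(Z_t)\ge c\alpha'>0$. ∎

### A.5 Proof of Theorem 3.5

*Upper bound.* Take $H_t$ from Lemma A.1, and put $h=\|H_t\|_{\rm op}$ and $V=E_{>(1-\kappa)h}(H_t)$. Either $V=0$, or $V=E_{\ge1-\delta}(H_t/h)$ for some $0\le\delta<\kappa$. In both cases $V$ is tight. By Lemma 3.1,
$$
\Gamma(Z_t)\le e^{-2\lambda t}\|(I-\Pi_V)U_t\|_{\rm op}^2\|Z_0\|^2\le e^{-2\lambda t}e^{2(1-\kappa)h}\|Z_0\|^2 .
$$
The spectrum of $H_t$ is symmetric, so $h$ is an eigenvalue. Hence $\|Z_t\|^2\ge\alpha e^{-2\lambda t}e^{2h}$. Eliminating $h$ proves part 1.

*Lower bound when $\mathfrak p\ne\mathfrak q$.* The space $V$ of Section A.4 shows that $\kappa=0$ and that the infimum is attained. By (10),
$$
Z_tZ_t^\top\succeq\alpha e^{-2\lambda s}U_s\Pi_VU_s^\top .
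$$
Then (9) gives $\Gamma(Z_t)\ge c\alpha$ for all $t$.

*Lower bound when $\mathfrak p=\mathfrak q$.* For nonempty $\Omega\subseteq\Lambda$, consider the linear program
$$
\delta_\Omega=1-\max\Big\{\min_{\mu\in\Omega}\mu(H):\ H\in\mathfrak a,\ |\nu(H)|\le1\text{ for all }\nu\in\Lambda\Big\}.
$$
By Lemma A.2(2), $V_\Omega$ is tight exactly when $\delta_\Omega=0$.

By Lemma A.2(1), it suffices to take $H\in\mathfrak a$ in (5). Then any nonzero $E_{\ge1-\delta}(H)$ equals some $V_\Omega$ with $\delta_\Omega\le\delta$. Conversely, a maximizer $H$ for $\Omega$ satisfies $V_\Omega\subseteq E_{\ge1-\delta_\Omega}(H)$. It follows that
$$
\kappa=\min\{\delta_\Omega:\delta_\Omega>0\}>0,
$$
and that some $H\in\mathfrak p$ with $\|H\|_{\rm op}\le1$ has $V=E_{\ge1-\kappa}(H)$ not tight.

Take the fixed linear loss with $F_t=\lambda H$. Then $Z_t=e^{\lambda t(H-I)}Z_0$, so $\|Z_t\|\le\|Z_0\|$ and
$$
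Z_tZ_t^\top\succeq\alpha e^{2\lambda t(H-I)}\succeq\alpha e^{-2\kappa\lambda t}\Pi_V .
$$
Part 2 follows with $c=\gamma(\Pi_V)$.

*The case $\kappa=1$.* If $\mathcal M$ is a Jordan triple system, then $\mathfrak q=\mathfrak p$. For $H\in\mathfrak p$, the matrix $\operatorname{sign}(H)$ is an odd polynomial in $H$ and certifies $E_{>0}(H)$. Hence $\kappa=1$.

Conversely, if $\kappa=1$, then $\mathfrak p=\mathfrak q$ by the above, and every $E_{>0}(H)$ with $H\in\mathfrak p$ is tight. Lemmas A.3(2) and 3.2 show that $\mathcal M$ is a Jordan triple system. This completes part 3. ∎

### A.6 Proof of Proposition 3.6

We first record a standard invariant cone estimate.

**Lemma A.4.** *Suppose that $Z_0$ has rank $N$, $F_t\to F$, and $V=E_{\ge s}(F)\ne0$. For each $\varepsilon\in(0,1)$ there are $c>0$ and subspaces $V_t$ such that, for all large $t$,*
$$
\|\Pi_{V_t}-\Pi_V\|_{\rm op}\le\varepsilon,\qquad Z_tZ_t^\top\succeq c\,e^{2(s-\lambda-\varepsilon)t}\,\Pi_{V_t}.
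$$

*Proof.* Choose $\Delta>0$ such that $F\preceq(s-\Delta)I$ on $V^\perp$. Choose $0<\eta\le\varepsilon/2$ with $2\eta(1+1/\varepsilon)<\Delta$. Choose $t_0$ such that $\|F_t-F\|_{\rm op}\le\eta$ for $t\ge t_0$.

Let $\dot z=(F_t-\lambda I)z$ with $0\ne z_{t_0}\in V$, and put $a=\|\Pi_Vz\|$ and $b=\|(I-\Pi_V)z\|$. While $b\le\varepsilon a$, we have $\|z\|\le2a$, and so
$$
\dot a\ge(s-\lambda-2\eta)a .
$$
When $b=\varepsilon a$, we also have
$$
\dot b\le(s-\Delta-\lambda+2\eta/\varepsilon)b,
$$
so $b/a$ is strictly decreasing there. Hence $b\le\varepsilon a$ for all $t\ge t_0$, and $\|z_t\|\ge e^{(s-\lambda-\varepsilon)(t-t_0)}\|z_{t_0}\|$.

Let $V_t$ be the image of $V$ under this linear evolution. It is the graph over $V$ of a map of norm at most $\varepsilon$, which gives the first claim. The second follows by evolving the inequality $Z_{t_0}Z_{t_0}^\top\succeq c'\Pi_V$, which holds for some $c'>0$ because $Z_{t_0}$ has rank $N$. ∎

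*Proof of the proposition.* Put $g=\Psi^{-1}(H)$, and choose any $w_*$ with $\langle g,w_*\rangle=\|w_*\|_\Phi$. The choice $w_*=0$ is always possible, and nonzero choices exist when $\|H\|_{\rm op}=1$. Set $y=w_*+\lambda g$. Since $g$ is a subgradient of $\|\cdot\|_\Phi$ at $w_*$, this point is the unique minimizer of
$$
\mathcal L_*(w)=\tfrac12\|w-y\|^2+\lambda\|w\|_\Phi .
$$

The objective $\mathcal L_{L2}$ is a coercive polynomial. By Łojasiewicz's theorem, $Z_t$ converges to a critical point $Z_\infty$. Put $w_\infty=w(Z_\infty)$ and $g_\infty=(y-w_\infty)/\lambda$. Then $F_t\to\lambda\Psi(g_\infty)$ and $\Psi(g_\infty)Z_\infty=Z_\infty$.

If $\|\Psi(g_\infty)\|_{\rm op}>1$, Lemma A.4 applied to the top eigenspace would make $Z_t$ unbounded. So $\|\Psi(g_\infty)\|_{\rm op}\le1$. Moreover,
$$
\langle g_\infty,w_\infty\rangle=\tfrac12\|Z_\infty\|^2\ge\|w_\infty\|_\Phi .
$$
Thus $g_\infty$ is a subgradient of the norm at $w_\infty$, and $w_\infty$ minimizes $\mathcal L_*$. We conclude that $w_\infty=w_*$ and $F_t\to\lambda H$.

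Now apply Lemma A.4 with $s=\lambda(1-\delta)$, so that $V=E_{\ge1-\delta}(H)$. For small $\varepsilon$, continuity gives $\gamma(\Pi_{V_t})\ge\gamma(\Pi_V)/2>0$. By Lemma 3.1,
$$
\liminf_{t\to\infty}\tfrac1t\log\Gamma(Z_t)\ge-2\delta\lambda-2\varepsilon .
$$
Letting $\varepsilon\to0$ finishes the proof. ∎
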